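# Sharp complexity bounds for predictor-corrector proximal-Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Marques Alves and Svaiter minimize a convex function with Lipschitz Hessian at the rate $\mathcal O(1/k^2)$ by taking Newton steps inside a system of neighborhoods of proximal points. We determine how much can be gained by predicting where each Newton step starts. We consider methods whose proximal centers stay in the convex hull of the region already visited, and which obey a linear span condition and an averaged large-step condition. For these methods the best worst-case exponent is $2$ without prediction, $7/3$ if the predictor must lie in the neighborhoods of Marques Alves and Svaiter, and $5/2$ if it must only lie in the ball of quadratic convergence. The lower bounds hold even if all parameters are chosen with full knowledge of the objective. A secant predictor attains the last two exponents, up to an additive logarithm, with at most one linear system per iteration. For arbitrary polygonal paths on which the gradient norm is at most a fixed multiple $A\ge2$ of its initial value, the exact exponent in the number of segments is $3$.

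**Mathematics Subject Classification:** 90C25, 90C60, 49M15.

**Keywords** Smooth convex optimization · Proximal-Newton method · Predictor-corrector methods · Lower complexity bounds

## 1 Introduction

This paper concerns the limits of proximal-Newton methods for minimizing a convex function with $L$-Lipschitz Hessian. Such a method applies Newton steps to the equation $\lambda\nabla f(y)+y-x=0$ while it updates the center $x$ and the stepsize $\lambda$. The method of Attouch, Marques Alves and Svaiter [4] finds $\lambda$ by a binary search. Marques Alves and Svaiter [13] removed that search by keeping the last Newton iterate in a neighborhood $\mathcal N_\theta(x,\lambda)$ of quadratic convergence; see [12] for variational inequalities. Their rate is $\mathcal O(1/k^2)$, as for cubic regularization [15].

The scheme of [13] is a continuation method without a predictor. The standard way to lengthen the steps of a continuation method is to start each correction from an extrapolated point [2]. We ask how far this can improve the rate. The table gives the best exponent $\alpha$ in the rate $1/k^\alpha$, for both function values and gradient norms.

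| Restriction | $\alpha$ | Lower bound | Upper bound |
|---|---|---|---|
| No predictor | $2$ | Theorem 3.1 | [13] |
| Predictor in $\mathcal N_\theta(x,\lambda)$ | $7/3$ | Theorem 3.1 | Theorem 5.1 |
| Predictor within $\mathcal O(1/(\lambda L))$ of the proximal point | $5/2$ | Theorem 3.1 | Theorem 5.1 |
| Path of $k$ segments with $\lVert\nabla f\rVert\le A\lVert\nabla f(x_0)\rVert$, $A\ge 2$ | $3$ | Theorem 6.1 | Theorem 6.1 |

The first three rows refer to the framework of Section 2, which imposes a convex hull condition, a span condition and a large-step condition. The last row needs none of these, but its upper bound only asserts that a path exists. The upper bounds carry an additive logarithmic term.

These are not lower bounds for all second-order methods. For those the optimal exponent is $7/2$ [3,6,11,14], and Doikov [7] obtains the exponent $3$ with one linear system per iteration. Accelerated methods extrapolate the proximal center itself. The general bound $\Omega(k^{-7/2})$ of [3] leaves open whether good starting points could do as well, and we know of no earlier bound that excludes this. Within our framework, they cannot.

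The closest upper bound is due to Jiang and Yoon [10]. Their anchored Newton method for monotone inclusions linearizes at a predicted point and has residual $\mathcal O(k^{-5/2})$. We therefore do not claim that rate as new. Our contributions at $5/2$ are the lower bound for convex functions and a matching method without anchoring.

**Contents.** Section 2 defines the framework and Section 3 proves the lower bounds. Section 4 introduces a method with a secant predictor, which Section 5 analyzes. Section 6 treats polygonal paths. The appendix verifies the properties of the worst-case functions.

**Notation.** Throughout, $\mathcal H$ is a real Hilbert space, $t_+=\max\{t,0\}$ and $\log^+t=(\log t)_+$. We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $A$ in Section 3, only on $\theta$ in Sections 4 and 5, and is absolute elsewhere. Constants are not optimized.

## 2 A predictor-corrector framework

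Consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal H, \tag{1}$$
where $f$ is convex and twice differentiable, attains its minimum $f^*$, and satisfies
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\qquad\forall x,y\in\mathcal H. \tag{2}$$
Fix $x_0$ with $G:=\|\nabla f(x_0)\|>0$. Let $d_0$ be the distance from $x_0$ to the solution set, and let $\mathcal D_0\ge d_0$ be the diameter of $[f\le f(x_0)]$.

For a center $x$ and a stepsize $\lambda>0$, the residual and the Newton step at $w$ are
$$F(w)=\lambda\nabla f(w)+w-x,\qquad s(w)=-(\lambda\nabla^2f(w)+I)^{-1}F(w).$$
The zero of $F$ is the proximal point $J_\lambda(x)$. For $\theta>0$ define
$$\mathcal N_\theta(x,\lambda)=\Big\{w:\tfrac{\lambda L}{2}\|F(w)\|\le\theta\Big\},\qquad \mathcal W_\theta(x,\lambda)=\Big\{w:\tfrac{\lambda L}{2}\|s(w)\|\le\theta\Big\}.$$
The sets $\mathcal N_\theta$ are the neighborhoods of [13]. The first lemma is standard.

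**Lemma 2.1** *Let $y=J_\lambda(x)$ and $s=s(w)$. Then:*

(a) *$\max\{\|s\|,\|w-y\|\}\le\|F(w)\|$, so $\mathcal N_\theta(x,\lambda)\subset\mathcal W_\theta(x,\lambda)$;*

(b) *$\|F(w+s)\|\le\frac{\lambda L}2\|s\|^2$ and $\|w+s-y\|\le\frac{\lambda L}2\|w-y\|^2$;*

(c) *if $w\in\mathcal W_1(x,\lambda)$, then $w$ and $w+s$ are within $4/(\lambda L)$ of $y$.*

*Proof* Item (a) holds because $F$ is $1$-strongly monotone. Since $F'$ is $\lambda L$-Lipschitz and $F'\ge I$, item (b) follows by expanding $F(w+s)$ and $F(y)=0$ around $w$. For (c), we have $\|s\|\le2/(\lambda L)$ and $\|w+s-y\|\le\|F(w+s)\|\le2/(\lambda L)$. □

Let $B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The next lemma applies Glaeser's inequality for nonnegative functions [8] to translates of $B_f$.

**Lemma 2.2** *For all $x,y\in\mathcal H$,*
$$\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|^2\le4L\|y-x\|\,B_f(y,x).$$

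*Proof* Assume $y\ne x$. The function $b(\xi)=B_f(y+\xi,x+\xi)$ is nonnegative, and
$$\nabla b(\xi)=\nabla f(y+\xi)-\nabla f(x+\xi)-\nabla^2f(x+\xi)(y-x).$$
By (2), $\nabla b$ is Lipschitz with constant $\ell=2L\|y-x\|$. Hence $0\le b(-\nabla b(0)/\ell)\le b(0)-\|\nabla b(0)\|^2/(2\ell)$. □

Now fix $A\ge5$ and consider triples $(x_{k-1},\lambda_k,w_k)$, $1\le k\le N$, each consisting of a center, a stepsize and a predictor. Define:

- $\mathcal B_k$, the open ball with center $J_{\lambda_k}(x_{k-1})$ and radius $A/(\lambda_kL)$;
- $\mathcal C_k=\operatorname{conv}(\{x_0\}\cup\mathcal B_1\cup\dots\cup\mathcal B_k)$, the visited region;
- $\mathcal M_k$, the smallest closed affine subspace $\mathcal M\ni x_0$ such that $x-\nabla f(x)\in\mathcal M$ for all $x\in\mathcal M\cap\mathcal C_k$.

The subspace $\mathcal M_k$ exists because its defining property is preserved by intersections. Moreover, $\mathcal M_{k-1}\subset\mathcal M_k$.

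**Definition 2.1** The triples form a *predictor-corrector sequence* of length $N$ with constant $A$ if

(P1) $x_{k-1}\in\mathcal C_{k-1}\cap\mathcal M_{k-1}$ for all $k$;

(P2) $w_k\in\mathcal B_k\cap\mathcal M_{k-1}$ for all $k$;

(P3) $\sum_{k=1}^N\lambda_k^{-3}\le A\big[L^2(f(x_0)-f^*)+N(LG)^{3/2}\big]$.

The sequence is *narrow* if $w_k\in\mathcal N_A(x_{k-1},\lambda_k)$ for all $k$. It is *predictor-free* if $w_k\in\mathcal C_{k-1}$ for all $k$.

**Remarks.** 1) The definition does not say how the triples are chosen. Stepsizes and coefficients may depend on all of $f$, and searches for them are free. 2) Membership in $\mathcal M_k$ is a generous form of the usual linear span assumption. It permits arbitrarily many gradient evaluations in $\mathcal C_k\cap\mathcal M_k$ and, by the next lemma, arbitrarily many shifted Hessian solves there. Thus secant, tangent and polynomial extrapolation predictors are allowed. 3) Some lower bound on the stepsizes is necessary, since otherwise a single ball could contain a solution. Condition (P3) holds, for large $A$, whenever all $\lambda_k$ exceed a fixed multiple of $(LG)^{-1/2}$.

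**Lemma 2.3** *Suppose (P1) and (P2) hold at an index $k\ge1$. Then $V=\mathcal M_k-x_0$ is invariant under $\nabla^2f(x)$ and $(\lambda\nabla^2f(x)+I)^{-1}$ for all $x\in\mathcal C_k\cap\mathcal M_k$ and $\lambda>0$. If $w_k\in\mathcal W_1(x_{k-1},\lambda_k)$, then $w_k+s(w_k)\in\mathcal C_k\cap\mathcal M_k$.*

*Proof* The convex set $\mathcal C_k\cap\mathcal M_k$ contains a neighborhood of $w_k$ in $\mathcal M_k$, and $\nabla f$ maps it into $V$. Differentiation and continuity give $\nabla^2f(x)V\subset V$ on this set. Since the Hessian is self-adjoint, its resolvents also preserve $V$. The last claim follows from $F(w_k)\in V$ and Lemma 2.1(c). □

**Proposition 2.1** *Algorithm 2 of [13] generates narrow, predictor-free sequences, with $A$ depending only on its parameters $\sigma$ and $\theta$.*

*Proof* We use the notation of [13], where $\eta=2\theta^2/(\sigma L)$, $\lambda_1^2=2\theta/(LG)$, and $\tau\in\,]0,1[$ depends only on $\sigma,\theta$. Take $w_k=y_{k-1}$, which lies in $\mathcal N_\theta(x_{k-1},\lambda_k)$ by [13, Proposition 4.1]. Since $x_k\in[x_{k-1},y_k]$, induction and Lemmas 2.1(c) and 2.3 give (P1), (P2) and $w_k\in\mathcal C_{k-1}$.

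By [13, (9) and Proposition 4.2], the sum of $\lambda_k^{-3}$ over the large steps is at most $2(f(x_0)-f^*)/(\tau(1-\sigma^2)\eta^2)$. The other stepsizes form increasing geometric progressions of ratio $(1-\tau)^{-1}$. Each progression starts at $\lambda_1$ or at $1-\tau$ times the stepsize of the preceding large step. Summing them gives (P3). □

## 3 Lower bounds

We work in $\mathbb R\times\mathbb R^n$, write $x=(t,z)=(t(x),z(x))$, and take $x_0=0$. Let $h=1/n$ and $0<g\le h^2$. Our functions have the form
$$f(x)=g\Big(\frac{t^2}2-t\Big)+\Gamma(\|x\|-4)_+^3+\psi(x). \tag{3}$$
To make progress, a method must increase $t$. The term $\psi$ brings in a new coordinate $z_i$ each time $t$ passes a value $ih$.

Fix a convex $C^\infty$ function $S$ with $S(r)=0$ for $r\le0$ and $S(r)=r-\frac12$ for $r\ge1$. Put
$$\omega=\sqrt{h^2+\|z\|^2},\qquad p_i(x)=\omega\,S\Big(\frac{t-ih}{\omega}\Big),\qquad\beta=\sqrt{gh}.$$
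Convexity of $S$ gives
$$(t-ih-\omega/2)_+\le p_i(x)\le(t-ih)_+. \tag{4}$$
With a parameter $K\ge1$, the three choices of $\psi$ are
$$\psi_1=0,\qquad \psi_2=K\|z\|^2+\sum_{i=1}^n(z_i-\beta)^2p_i(x),\qquad \psi_3=\frac13\sum_{i=1}^n\big(\sqrt h\,(t-ih)-z_i\big)_+^3 .$$
With $\psi_3$, the proximal point moves in a direction that the predictor cannot use. With $\psi_2$, it hardly moves in that direction, but the residual at the predictor becomes large. Indeed, $\omega$ and $\|x\|$ are even in $z_i$, so for $\psi=\psi_2$,
$$\partial_{z_i}f(x)=-2\beta p_i(x)\qquad\text{whenever } z_i=0. \tag{5}$$

Let $V_i=\{x:z_j=0\text{ for all }j\ge i\}$. The following lemma is proved in the appendix.

**Lemma 3.1** *There are absolute constants $\Gamma,L_0\ge1$ such that, for all $n$, all $0<g\le h^2$ and all sufficiently large $K$, each of the three functions (3) has these properties:*

(a) *$f$ is convex and satisfies (2) with $L=L_0$, and $f(0)=0$, $G=g$, $\mathcal D_0\le10$;*

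(b) *$-g/2\le f^*\le-g/4$, and some minimizer $\bar x$ has $\|\bar x\|\le\sqrt2$;*

(c) *$\partial_tf(x)\ge-g$ if $t(x)\ge0$;*

(d) *$\nabla f(x)\in V_i$ if $x\in V_i$ and $t(x)\le ih$;*

(e) *$f(x)-f^*\ge g/8$ and $\|\nabla f(x)\|\ge g/80$ if $t(x)\le1/8$.*

**Theorem 3.1** *For every $A\ge5$ there is $c>0$ with the following property. Let $N\ge1$, $L,D>0$ and $\alpha\in\{2,7/3,5/2\}$. There is an instance of (1)–(2), of dimension at most $N/c$ and with $\mathcal D_0\le D$, on which*
$$f(x)-f^*\ge c\,\frac{LD^3}{N^\alpha},\qquad\|\nabla f(x)\|\ge c\,\frac{LD^2}{N^\alpha}\qquad\forall x\in\mathcal C_N \tag{6}$$
*holds for the following predictor-corrector sequences of length $N$ and constant $A$:*

(a) *all predictor-free ones, if $\alpha=2$;*

(b) *all narrow ones, if $\alpha=7/3$;*

(c) *all of them, if $\alpha=5/2$.*

*Proof* Definition 2.1 is invariant under replacing $f$ by $af(\cdot/b)$, $L$ by $aL/b^3$ and $\lambda$ by $b^2\lambda/a$, with all points multiplied by $b$. So we may assume $L=L_0$ and $D=10$.

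Let $n=mN$, where the integer $m$ will depend only on $A$, and let $g=h^\alpha$. Use $\psi_1,\psi_2,\psi_3$ in cases (a), (b), (c), respectively, with $K\ge5/h^2$ large enough for Lemma 3.1.

The radius of $\mathcal B_k$ is at most $r_k:=A/\lambda_k$. Hölder's inequality, (P3) and $g\le h^2$ give
$$\sum_{k=1}^Nr_k\lesssim N^{2/3}\big(g+Ng^{3/2}\big)^{1/3}\lesssim m^{-2/3}.$$
Choose $m$ so that
$$4ANh+2\sum_{k=1}^Nr_k\le\frac18. \tag{7}$$
Each $J_\lambda$ is nonexpansive and fixes $\bar x$. By (P1) and induction, $\mathcal C_k$ lies within $\sqrt2+r_1+\dots+r_k$ of $\bar x$. Hence $\|x\|\le3$ on $\mathcal C_N$, and the second term of (3) vanishes near this set.

Let $T_k=\sup\{t(x):x\in\mathcal C_k\}$, so that $T_0=0$. We claim that if $T_{k-1}\le1/8$, then
$$T_k\le T_{k-1}+4Ah+2r_k. \tag{8}$$
Together with (7), this gives $T_N\le1/8$, and (6) follows from Lemma 3.1(e).

Write $x=x_{k-1}$, $\lambda=\lambda_k$, $w=w_k$ and $y=J_\lambda(x)$. Since $T_k\le\max\{T_{k-1},t(y)+r_k\}$, it suffices to prove
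$$t(y)\le T_{k-1}+4Ah+r_k. \tag{9}$$
In case (a), this follows from $w\in\mathcal C_{k-1}$ and $\|w-y\|\le r_k$.

If $\lambda\le h/g$, then either $t(y)\le0$ or, by Lemma 3.1(c),
$$t(y)=t(x)-\lambda\partial_tf(y)\le T_{k-1}+h.$$

It remains to treat cases (b) and (c) with $\lambda>h/g$. Let $i\ge1$ be the least integer with $ih\ge T_{k-1}$. Then $i\le n$ and $ih\le T_{k-1}+h$. Lemma 3.1(d) and the minimality of $\mathcal M_{k-1}$ give $\mathcal M_{k-1}\subset V_i$. Therefore $z_i(x)=z_i(w)=0$.

*Case (b).* Here $1/\lambda<h^{4/3}$ and $\beta=h^{5/3}$. By (5), the $z_i$-coordinate of $F(w)$ is $-2\lambda\beta p_i(w)$. Since the sequence is narrow, $\|F(w)\|\le2A/\lambda$, and so
$$p_i(w)\le\frac{A}{\beta\lambda^2}\le Ah.$$
Comparing $y$ with $0$ in the proximal subproblem gives $f(y)\le\|x\|^2/(2\lambda)\le9/2$. Thus $K\|z(y)\|^2\le5$, and $\|z(y)\|\le h$. It follows that $\omega(w)\le2h+r_k\le3Ah$. Now (4) yields $t(w)\le ih+3Ah$, which implies (9).

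*Case (c).* Here $1/\lambda<h^{3/2}$ and $|z_i(y)|\le\|y-w\|\le A/\lambda$. The $z_i$-coordinate of $F(y)=0$ reads
$$\lambda\big(\sqrt h\,(t(y)-ih)-z_i(y)\big)_+^2=z_i(y).$$
Hence $\sqrt h\,(t(y)-ih)\le(A+\sqrt A)/\lambda\le2Ah^{3/2}$, which again implies (9). □

## 4 A proximal-Newton method with a secant predictor

A single method attains both $7/3$ and $5/2$, depending on the neighborhood used in its acceptance test.

**Algorithm 1** A predictor-corrector proximal-Newton method

0) Let $0<\theta\le1/4$ and $\mathcal U\in\{\mathcal N_\theta,\mathcal W_\theta\}$. Set $u_0=0$, $\Lambda_0=0$, $\lambda=\sqrt{2\theta/(LG)}$ and $k=1$;

1) set $w=x_{k-1}-\lambda u_{k-1}$;

2) if $w\notin\mathcal U(x_{k-1},\lambda)$, then **reject**: let $\lambda\leftarrow\lambda/2$ and go to step 1;

3) otherwise **accept**: with $s(w)$ the Newton step for $(x_{k-1},\lambda)$, set
$$\lambda_k=\lambda,\quad w_k=w,\quad x_k=w+s(w),\quad u_k=\frac{x_{k-1}-x_k}{\lambda_k},\quad\Lambda_k=\Lambda_{k-1}+\lambda_k;$$

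4) if $\Lambda_k/(2\lambda)$ is an integer, let $\lambda\leftarrow2\lambda$. Let $k\leftarrow k+1$ and go to step 1.

**Remarks.** 1) An *iteration* is one execution of step 1, whether accepted or rejected. It needs one gradient, at most one Hessian and at most one linear system. 2) The first iteration is accepted. 3) The current $\lambda$ is always $\lambda_1$ times an integer power of two, and $\Lambda_{k-1}$ is a multiple of it. So each iteration tries a dyadic interval $[\Lambda_{k-1},\Lambda_{k-1}+\lambda]$. After the first iteration, this interval lies in a *block* $[2^j\lambda_1,2^{j+1}\lambda_1]$ with $j\ge0$. We call the numbers $\Lambda_k$ *nodes*.

Replacing $f$ by $f/L$ and $\lambda$ by $L\lambda$, **we assume $L=1$ in the lemmas, propositions and proofs of Sections 4 and 5**. Define
$$v_k=\nabla f(x_k),\qquad e_k=v_k-u_k,\qquad Q_k=\|v_k\|^2+\|e_k\|^2\qquad(k\ge0),$$
$$\delta_k=\|u_k-u_{k-1}\|,\qquad \mu_k=\langle v_{k-1}-v_k,u_k\rangle,\qquad E_k=Q_{k-1}-Q_k\qquad(k\ge1).$$
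Then $Q_0=2G^2$ and $\|u_k\|^2\le2Q_k$. Convexity gives
$$0\le B_f(x_{k-1},x_k)\le\lambda_k\mu_k. \tag{10}$$
The $k$-th Newton step has length $\lambda_k\delta_k$, and the residual at $x_k$ is $\lambda_ke_k$. By the acceptance test and Lemma 2.1,
$$\lambda_k^2\delta_k\le\frac12,\qquad\|e_k\|\le\frac{\lambda_k^2\delta_k^2}2\le\frac{\delta_k}4. \tag{11}$$

**Lemma 4.1** *For $k\ge1$,*
$$\|e_k\|^2\le E_k/6,\qquad\max\{\delta_k^2,\ \|v_{k-1}-v_k\|^2,\ \mu_k\}\le3E_k.$$
*In particular, $\{Q_k\}$ is nonincreasing.*

*Proof* Let $X=\|v_{k-1}-u_k\|^2+\|e_{k-1}\|^2$. Then $X\ge\delta_k^2/2\ge8\|e_k\|^2$. Expanding squares gives
$$E_k=X-2\|e_k\|^2+2\mu_k\ge\tfrac34X+2\mu_k.$$
Also $\|v_{k-1}-v_k\|^2\le2X+2\|e_k\|^2\le\frac94X$. All the claims follow. □

**Lemma 4.2** *Suppose $w=x_k-\lambda u_k$ is rejected, and let $r=\nabla f(w)-v_k+\lambda\nabla^2f(x_k)u_k$. Then*
$$1\lesssim\lambda^4E_k\,(1+\lambda^2\|u_k\|)+\lambda^4\|r\|^2. \tag{12}$$

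*Proof* We have $k\ge1$ and $\lambda\le2\lambda_k$. Let $H=\nabla^2f(x_k)$. Lemma 2.2 and (10) give
$$\|v_{k-1}-v_k-\lambda_kHu_k\|\le2\lambda_k\sqrt{\|u_k\|\mu_k}.$$
Hence $\lambda^2\|Hu_k\|^2\lesssim E_k(1+\lambda^2\|u_k\|)$ by Lemma 4.1. For either choice of $\mathcal U$, rejection implies
$$2\theta<\lambda\|F(w)\|=\lambda^2\|e_k-\lambda Hu_k+r\|,$$
and (12) follows. □

**Proposition 4.1** *Every stepsize tried satisfies $\lambda\gtrsim\lambda_1$, and $\Lambda_k\to\infty$. The accepted triples form predictor-corrector sequences with $A$ depending only on $\theta$. They are narrow if $\mathcal U=\mathcal N_\theta$.*

*Proof* In (12) we have $E_k\le2G^2$, $\|u_k\|\le2G$ and $\|r\|\le\lambda^2\|u_k\|^2/2$. So a rejected stepsize satisfies $\lambda^2G\gtrsim1$. This proves the first sentence and (P3). For $k\ge2$, the point $w_k$ is an affine combination of $x_{k-1}$ and $x_{k-2}$. Hence (P1) and (P2) follow by induction from Lemmas 2.1(c) and 2.3. □

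## 5 Complexity analysis

We first bound the error in terms of $\Lambda_k$, and then count the iterations needed to reach a given node. The first proof perturbs a known potential for the exact proximal point method; see [5,9].

**Proposition 5.1** *For $k\ge1$, we have $Q_k\lesssim d_0^2/\Lambda_k^2$ and $f(x_k)-f^*\lesssim d_0^2/\Lambda_k$.*

*Proof* Let $\bar x$ be the solution nearest to $x_0$, and define $R_k\ge0$ by
$$R_k^2=\Lambda_k^2Q_k+2\Lambda_k(f(x_k)-f^*)+\|x_k-\bar x\|^2.$$
We show that $R_k\lesssim d_0$. We have $Q_k\le Q_{k-1}$, $f(x_k)-f(x_{k-1})\le-\lambda_k\langle v_k,u_k\rangle$ and $f(x_k)-f^*\le\langle v_k,x_k-\bar x\rangle$. Therefore
$$\begin{aligned}R_k^2-R_{k-1}^2&\le2\Lambda_{k-1}\lambda_k\big(Q_k-\langle v_k,u_k\rangle\big)+\lambda_k^2\big(Q_k-\|u_k\|^2\big)+2\lambda_k\langle e_k,x_k-\bar x\rangle\\&=2\lambda_k\langle e_k,\Lambda_kv_k+\Lambda_{k-1}e_k+x_k-\bar x\rangle\le2\sqrt3\,\lambda_k\|e_k\|R_k.\end{aligned}$$
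Consequently,
$$R_k\le R_{k-1}+4\lambda_k\|e_k\|. \tag{13}$$

For $k=1$, (11) gives $4\lambda_1\|e_1\|\le\|x_1-x_0\|$. By Lemma 2.1(a) and $\|J_{\lambda_1}(x_0)-x_0\|\le d_0$, we also have $\|x_1-x_0\|\le d_0+\lambda_1\|e_1\|$. So $\lambda_1\|e_1\|\le d_0/3$ and $R_1\le3d_0$.

Let $T=2^j\lambda_1$, $b_j=\max\{R_k:\Lambda_k\le T\}$ and $\kappa_j=Tb_j$. Over the accepted steps in $[T,2T]$ we have $\sum\lambda_k=T$ and, by Lemma 4.1, $\sum\delta_k^2\le3b_j^2/T^2$. By (11),
$$\lambda_k\|e_k\|\le\min\{\lambda_k^3\delta_k^2,\ \lambda_k^{-1}\}\le\lambda_k^{3/5}\delta_k^{4/5}.$$
The bound $\lambda_k^3\delta_k^2$ sums to at most $3b_j\kappa_j$. By Hölder's inequality, the last bound sums to at most $3b_j\kappa_j^{-1/5}$. So (13) yields
$$b_{j+1}\le b_j\big(1+12\min\{\kappa_j,\kappa_j^{-1/5}\}\big).$$
Since $\kappa_{j+1}\ge2\kappa_j$, the sum of these minima is bounded by an absolute constant. Hence $b_j\lesssim b_0\le3d_0$. □

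The key step is that each rejection forces a definite decrease of $Q$ over nearby accepted steps.

**Proposition 5.2** *Suppose $w=x_k-\lambda u_k$ is rejected. Then $\Lambda_k+2\lambda$ is a node $\Lambda_l$, and $E:=Q_{k-1}-Q_l$ satisfies:*

(a) *$\lambda^4E\gtrsim1$ if $\mathcal U=\mathcal W_\theta$;*

(b) *$\lambda^4E\,(1+\lambda^2\|u_k\|)\gtrsim1$ if $\mathcal U=\mathcal N_\theta$.*

*Proof* All later intervals that start in $[\Lambda_k,\Lambda_k+\lambda[$ are dyadic and shorter than $\lambda$. So $\Lambda_k+\lambda$ is a node, reached by a step of length at most $\lambda/2$. The next interval has length at most $\lambda$, and in the same way $\Lambda_k+2\lambda$ is a node.

Write $\varphi=B_f(\cdot,x_k)$. For $\Lambda\in\{\lambda,2\lambda\}$ define
$$P_\Lambda(y)=\varphi(y)+\frac{\|y-x_k+\Lambda v_k\|^2}{2\Lambda}=f(y)-f(x_k)+\frac{\|y-x_k\|^2}{2\Lambda}+\frac\Lambda2\|v_k\|^2.$$
Let $i$ be the index with $\Lambda_i=\Lambda_k+\Lambda$. Convexity of $f$ and of $\|\cdot\|^2$ gives
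$$\begin{aligned}P_\Lambda(x_i)&\le\sum_{j=k+1}^i\frac{\lambda_j}2\big(-2\langle v_j,u_j\rangle+\|u_j\|^2+\|v_k\|^2\big)\\&\le\sum_{j=k+1}^i\frac{\lambda_j}2\big(Q_k-Q_j+2\|e_j\|^2\big)\le\Lambda E,\end{aligned} \tag{14}$$
where the last inequality uses Lemma 4.1.

(a) The point $y=J_\lambda(x_k)$ minimizes $P_\lambda$. By (14) and $\|e_k\|^2\le E$, we get $\|y-w\|^2\lesssim\lambda^2E$. On the other hand, rejection and Lemma 2.1(b) give
$$2\theta<\lambda\|s(w)\|\le\lambda\|w-y\|+\tfrac12\lambda^2\|w-y\|^2.$$
So $\lambda\|w-y\|\ge\theta$, which proves (a).

(b) We first bound $\varphi(w)$. Convexity alone does not suffice, because $w$ is an extrapolated point. Let $d=x_l-x_k+2\lambda u_k$. By (14) with $\Lambda=2\lambda$,
$$\varphi(x_l)\le2\lambda E,\qquad\|d\|^2\lesssim\lambda^2E.$$
Since $\lambda\le2\lambda_k$, the point $x'=x_k+\lambda u_k/2$ lies on $[x_k,x_{k-1}]$. So (10) gives $\varphi(x')\le\lambda\mu_k/2\lesssim\lambda E$. Now observe that
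$$w+\tfrac12d=\tfrac12x_k+\tfrac12x_l,\qquad w+\tfrac35d=\tfrac25x'+\tfrac35x_l.$$
By convexity, $0\le\varphi(w+\gamma d)\lesssim\lambda E$ for $\gamma\in[\frac12,\frac35]$.

By (2), the function $\gamma\mapsto\varphi(w+\gamma d)$ differs on $[0,1]$ by at most $\|d\|^3$ from its quadratic Taylor polynomial at $\frac12$. The value at $0$ of any quadratic is bounded by an absolute constant times its maximum modulus on $[\frac12,\frac35]$. Therefore
$$\varphi(w)\lesssim\lambda E+\lambda^3E^{3/2}.$$

By Lemma 2.2, the remainder in (12) satisfies $\|r\|^2\le4\lambda\|u_k\|\varphi(w)$. With $\varepsilon=\lambda^4E$, (12) becomes
$$1\lesssim\varepsilon+\lambda^2\|u_k\|\,(\varepsilon+\varepsilon^{3/2}).$$
This proves (b) when $\varepsilon\le1$, and (b) is trivial otherwise. □

**Theorem 5.1** *Let $\alpha=7/3$ if $\mathcal U=\mathcal N_\theta$, and $\alpha=5/2$ if $\mathcal U=\mathcal W_\theta$. There is a constant $C$, depending only on $\theta$, such that the following holds for every instance of (1)–(2) and every $\rho>0$. The current iterate of Algorithm 1, and all later ones, satisfy $f(x_k)-f^*\le\rho$ after at most*
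$$C\Big[1+\Big(\frac{Ld_0^3}\rho\Big)^{1/\alpha}+\log^+\frac{d_0G}\rho\Big]$$
*iterations. They satisfy $\|\nabla f(x_k)\|\le\rho$ after at most*
$$C\Big[1+\Big(\frac{Ld_0^2}\rho\Big)^{1/\alpha}+\log^+\frac G\rho\Big]$$
*iterations.*

*Proof* No interval is tried twice. By Proposition 4.1, the first block therefore contains a bounded number of rejections.

Consider a block $[T,2T]$ with $T\ge2\lambda_1$, and put $\kappa=Td_0$. For $m\in\{1,2,4,\dots\}$, let $n_m\le m$ be the number of rejected intervals of length $\lambda=T/m$ in this block. Each $E_j$ occurs in at most three of the corresponding quantities $E$ of Proposition 5.2, and $\Lambda_{k-1}\ge T/2$ for each of them. By Proposition 5.1, these quantities sum to $\lesssim d_0^2/T^2$, and $\lambda^2\|u_k\|\lesssim\kappa/m^2$. Hence
$$n_m\lesssim\frac{\kappa^2}{m^4}\quad\text{if }\mathcal U=\mathcal W_\theta,\qquad n_m\lesssim\frac{\kappa^2}{m^4}+\frac{\kappa^3}{m^6}\quad\text{if }\mathcal U=\mathcal N_\theta.$$
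Summing over powers of two gives
$$\sum_m\min\{m,\kappa^2m^{-4}\}\lesssim\kappa^{2/5},\qquad\sum_m\min\{m,\kappa^3m^{-6}\}\lesssim\kappa^{3/7}.$$
Summing next over blocks, the number of rejections before a node $T=2^j\lambda_1$ is reached is $\lesssim1+(Td_0)^{1/\alpha}$.

Up to that moment, doublings outnumber rejections by at most $\log_2(T/\lambda_1)$. An acceptance without doubling is followed by a rejection or by an acceptance with doubling. So the total number of iterations is
$$\lesssim1+(Td_0)^{1/\alpha}+\log(T/\lambda_1).$$
By Proposition 5.1, it suffices to take $T$ of order $\max\{\lambda_1,d_0^2/\rho\}$ for function values, and $\max\{\lambda_1,d_0/\rho\}$ for gradients. The logarithms are bounded using $\lambda_1^2=2\theta/G$ and
$$\frac{d_0^2\sqrt G}\rho=\Big(\frac{d_0^3}\rho\cdot\frac{d_0G}\rho\Big)^{1/2},\qquad\frac{d_0\sqrt G}\rho=\Big(\frac{d_0^2}\rho\cdot\frac G\rho\Big)^{1/2}.\qquad\square$$

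By Proposition 4.1 and Theorem 3.1, neither exponent can be improved within its class.

## 6 Following the neighborhoods along segments

In interior point theory, one bounds all path-following methods at once by counting the segments of a polygonal path inside a neighborhood; see [1]. We now do the same here.

Let $\lambda_1^2=2\theta/(LG)$ and $a>0$. If $y\in\mathcal N_\theta(x,\lambda)$ with $\lambda\ge\lambda_1/a$ and $\|y-x\|\le a\lambda G$, then $\|\nabla f(y)\|\le(a^2+a)G$, wherever the center is. Accordingly, call a polygonal path starting at $x_0$ *$A$-bounded* if $\|\nabla f\|\le AG$ at all its points. Conditions (P1)–(P3) are not assumed.

**Theorem 6.1** *There are absolute constants $c,C>0$ such that:*

(a) *For all $A,N\ge1$ and $L,D>0$, there is an instance of (1)–(2) in $\mathbb R^{32N+1}$ with $\mathcal D_0\le D$ such that every point $x$ of every $A$-bounded path with $N$ segments satisfies*
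$$f(x)-f^*\ge c\,\frac{LD^3}{A^2N^3},\qquad\|\nabla f(x)\|\ge c\,\frac{LD^2}{A^2N^3}.$$

(b) *For every instance of (1)–(2) and every $\rho>0$, some $2$-bounded path with at most $C[1+(Ld_0^2/\rho)^{1/3}+\log^+(G/\rho)]$ segments ends at a point where $\|\nabla f\|\le\rho$ and $f-f^*\le\rho d_0$.*

*Proof* (a) By scaling, assume $L=L_0$ and $D=10$. Use (3) with $\psi_2$, $n=32N$ and $g=h^3/(25A^2)$, so that $\beta h=5Ag$. By Lemma 3.1(e), it suffices to show that $t\le1/8$ on the path when $K$ is large.

Suppose not. There are $2N$ intervals $[(i-1)h,(i+1)h]\subset[0,1/8]$ with $i$ odd. The interior of one of them contains the $t$-coordinate of no vertex, so a single segment crosses it. That segment contains three equally spaced points with $t=(i-1)h,\ ih,\ (i+1)h$.

At each of these points,
$$K\|z\|^2-\tfrac12\le f(x)\le\langle\nabla f(x),x\rangle\le1+\|z\|,$$
so $\|z\|\lesssim K^{-1/2}$. By (5) and the Hessian bound (15) in the appendix,
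$$\partial_{z_i}f(x)=2Kz_i-2\beta p_i(t,0)+\mathcal O(K^{-1/2}).$$
Take the second difference over the three points. The linear term cancels, and $p_i(t,0)$ takes the values $0,0,h/2$. The result is $-5Ag+\mathcal O(K^{-1/2})$. But $A$-boundedness makes its modulus at most $4Ag$. This is impossible once $K$ exceeds a threshold depending only on $A$ and $N$.

(b) Assume $L=1$. Take exact steps $x_k=J_{\lambda_k}(x_{k-1})$, and let $v_k=\nabla f(x_k)$ and $g_k=\|v_k\|$. For arbitrary stepsizes, it is known that $g_k$ and the distance to each solution are nonincreasing, and that $g_k\le d_0/(\lambda_1+\dots+\lambda_k)$ [5,9]. In particular, $f(x_k)-f^*\le g_kd_0$. While $g_{k-1}>0$, continuity lets us choose $\lambda_k$ with
$$\lambda_k^2(g_{k-1}-g_k)=1/16.$$

Then $B_f(x_{k-1},x_k)\le\lambda_k\langle v_{k-1}-v_k,v_k\rangle\le g_k/(16\lambda_k)$. Let $y=x_k+\gamma(x_{k-1}-x_k)$ with $0\le\gamma\le1$, so that $B_f(y,x_k)\le\gamma B_f(x_{k-1},x_k)$. Applying Lemma 2.2 at $x_k$, once with $y$ and once with $x_{k-1}$, gives
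$$\|\nabla f(y)-(1-\gamma)v_k-\gamma v_{k-1}\|\le4\gamma\sqrt{\lambda_kg_kB_f(x_{k-1},x_k)}\le g_k.$$
So the path through the points $x_k$ is $2$-bounded.

For $a>0$, consider the steps with $a\ge g_{k-1}\ge g_k>a/2$. They satisfy $\sum\lambda_k\le2d_0/a$ and $\sum\lambda_k^{-2}\le8a$. By Hölder's inequality, there are at most $(32d_0^2/a)^{1/3}$ of them. Summing over $a=2^{-j}G>\rho$, $j\ge0$, and adding one step for each such $a$, proves (b). □

## A Appendix

### A.1 Proof of Lemma 3.1

*Smoothness and convexity.* The function $(\|x\|-4)_+^3$ is convex and $C^2$, and its third derivative is bounded by an absolute constant on $\|x\|>4$. Its Hessian has eigenvalues $6(\|x\|-4)_+$ and $3(\|x\|-4)_+^2/\|x\|$. Both are at least $\frac34\|x\|$ when $\|x\|\ge8$.

The function $\psi_3$ is the composition of $y\mapsto\frac13\sum(y_i)_+^3$, which is convex with a $2$-Lipschitz Hessian, and an affine map whose linear part has norm $\sqrt2$. This settles $\psi_1$ and $\psi_3$.

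For $\psi_2$, let $\Phi=\sum_i(z_i-\beta)^2p_i$. The function $(r,\omega)\mapsto\omega S(r/\omega)$ is smooth on $\omega>0$, homogeneous of degree one, and linear on each of the regions $r\le0$ and $r\ge\omega$. So its derivatives of order $j=1,2,3$ are $\mathcal O(\omega^{1-j})$. The same bounds hold for the derivatives of $z\mapsto\omega$. By the chain rule,
$$\|D^jp_i(x)\|\lesssim\omega^{1-j},\qquad j=1,2,3.$$
Moreover, $0\le p_i\le|t|$, and $\sum_i(z_i-\beta)^2\le2\|z\|^2+2g\le2\omega^2$ because $n\beta^2=g\le h^2$.

For a unit vector $\xi=(\xi_0,\xi_1,\dots,\xi_n)$,
$$\begin{aligned}D^2\Phi[\xi]^2&=\sum_i\Big(2\xi_i^2p_i+4(z_i-\beta)\xi_i\,Dp_i[\xi]+(z_i-\beta)^2D^2p_i[\xi]^2\Big),\\D^3\Phi[\xi]^3&=\sum_i\Big(6\xi_i^2\,Dp_i[\xi]+6(z_i-\beta)\xi_i\,D^2p_i[\xi]^2+(z_i-\beta)^2D^3p_i[\xi]^3\Big).\end{aligned}$$
The Cauchy–Schwarz inequality and polarization give
$$\|\nabla^2\Phi(x)\|\lesssim1+\|x\|,\qquad\|D^3\Phi(x)\|\lesssim1, \tag{15}$$
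with constants independent of $n$ and $g$.

Choose the absolute constant $\Gamma\ge1$ so that $\frac34\Gamma\|x\|\ge\|\nabla^2\Phi(x)\|$ for $\|x\|\ge8$. Then $\nabla^2f\ge0$ there. For $\|x\|\le8$, we have $\|\nabla^2\Phi\|\le C_1$ with $C_1$ absolute, and $\partial_t^2\Phi\ge0$ because $S$ is convex. Writing $\xi=(\xi_0,\xi')$,
$$\langle\nabla^2f(x)\xi,\xi\rangle\ge g\xi_0^2-2C_1|\xi_0|\,\|\xi'\|+(2K-C_1)\|\xi'\|^2.$$
This is nonnegative once $2K\ge C_1+C_1^2/g$. Thus $f$ is convex. Quadratic terms do not affect (2), so $L_0$ is absolute.

*The remaining claims.* In all three cases $\psi\ge0$, $\psi(0)=0$ and $\partial_t\psi\ge0$. This gives $f(0)=0$, $G=g$, $f^*\ge-g/2$ and (c). If $f(x)\le0$, then $(\|x\|-4)_+^3\le1/2$, so $\|x\|\le5$. This completes (a) and shows that a minimizer exists.

For $\psi_1$ and $\psi_3$, the point $(1,\sqrt h,\dots,\sqrt h)$ has norm $\sqrt2$ and value $-g/2$. For $\psi_2$, (4) gives
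$$f(\tfrac12,0)\le-\frac{3g}8+\beta^2\sum_i\big(\tfrac12-ih\big)_+\le-\frac{3g}8+\frac{\beta^2n}8=-\frac g4.$$
At a minimizer, $f\le0$ forces $t\ge0$ and $\|z\|\le1$. Also $t\le1$, because $\partial_tf>0$ for $t>1$. This proves (b).

Item (d) is immediate for $\psi_1$ and $\psi_3$. For $\psi_2$ it follows from (4) and (5).

Finally, if $t(x)\le1/8$, then $f(x)\ge-g/8\ge f^*+g/8$. By (b), the segment $[\bar x,x]$ then contains a point of $[f\le0]$ with value $f^*+g/8$. Convexity along this segment gives $\|\nabla f(x)\|\ge g/(8\mathcal D_0)\ge g/80$, which proves (e). □
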